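\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage{enumitem}
\setlist{itemsep=-2pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\renewcommand{\Pr}{{\bf Pr}}
\newcommand{\E}{{\bf E}}
\newcommand{\D}{{\cal D}}
\newcommand{\CC}{{\cal C}}
\newcommand{\FF}{{\cal F}}
\newcommand{\GF}{{\rm GF}}
\newcommand{\plog}{{\rm polylog}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mybox}[1]{\noindent\fbox{\parbox{0.98\textwidth}{#1}}}

\begin{document}

\title{Subquadratic Proper Learning and Testing of Sparse Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give the first polynomial-time algorithms that properly learn and test $s$-sparse polynomials over $\GF(2)$ under the uniform distribution with a number of queries that, for constant error, is subquadratic in $s$. For every $\epsilon$, the tester makes
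$$O\left(s\sqrt{\frac{s}{\epsilon}}\right)+\tilde O\left(\frac{s}{\epsilon}\right)$$
queries, and the learning algorithm makes $O(s\log(s/\epsilon)\log n)$ more. For constant $\epsilon$, the displayed bound is $O(s^{3/2})$. For every $\epsilon\le 1/s$, it is $\tilde O(s/\epsilon)$. The best previous polynomial-time bound for $\epsilon\ge 1/s$ was $\tilde O(s^2/\epsilon)$.

We then show that $\tilde O(s+1/\epsilon)$ queries are not enough for testing. For $\epsilon=1/s^\beta$ with $0.72\le\beta\le 2.3$, every adaptive two-sided tester makes
$$\Omega\left(\left(\frac{s}{\epsilon^2}\right)^{0.4056}\right)$$
queries. We also prove that learning takes $s^{1+\Omega(1)}$ queries for every constant $\beta>0$.
\end{abstract}

\section{Introduction}

A function $f:\{0,1\}^n\to\{0,1\}$ can be written in exactly one way as a sum over $\GF(2)$ of distinct products of variables. The products are its {\it monomials}, and $f$ is an {\it $s$-sparse polynomial} if it has at most $s$ of them. We ask how many black-box queries are needed to learn and to test this class. Distances are measured under the uniform distribution, $0<\epsilon<1/2$, and logarithms are to base~$2$.

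\subsection{Learning}

A learning algorithm is given $s$, $\epsilon$, and a black box for an $s$-sparse polynomial $f$. With probability at least $2/3$, it must output $h$ with $\Pr_x[f(x)\ne h(x)]\le\epsilon$. It is {\it proper} if $h$ is also $s$-sparse. The problem has a long history, see for example~\cite{BM02,CDGK91,RB91,SS96}. In the following discussion, we ignore the dependence on $\log n$.

With unlimited time, $\tilde O(s/\epsilon)$ queries suffice by Occam's razor~\cite{BEHW87}. The known polynomial-time algorithms need many more. The one in~\cite{Bshouty19} makes $\tilde O(s^2/\epsilon)$ queries: it finds the monomials one at a time, at a cost of about $s/\epsilon$ each. For $\epsilon=1/s^\beta$ with $\beta>1$, Bshouty~\cite{Bshouty22} lowered the cost of finding a monomial. His bounds reach $\tilde O(s/\epsilon)$ at $\beta=3.404$ and are almost optimal as $\beta\to\infty$. For $\epsilon\ge 1/s$, which includes the basic case of constant error, the bound stayed $\tilde O(s^2/\epsilon)$.

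Our main result breaks the quadratic barrier.

\begin{theorem}\label{thLearn}
There is a polynomial-time proper learning algorithm for $s$-sparse polynomials that makes
$$O\left(s\sqrt{\frac{s}{\epsilon}}\right)+\tilde O\left(\frac{s}{\epsilon}\right)+O\left(s\log\frac{s}{\epsilon}\,\log n\right)$$
queries.
\end{theorem}

For $\epsilon\le 1/s$, the second summand dominates the first, so the Occam bound is attained in polynomial time.

For $\beta\le 1$, the lower bound of~\cite{Bshouty22} is almost linear in $s$. We show that polynomially small error always has a polynomial price. Let $\varphi=(1+\sqrt5)/2$, so $\log\varphi=0.6942\ldots$.

\begin{theorem}\label{thLearnLB}
Let $\epsilon=1/s^\beta$ for a constant $\beta>0$, and let $n\ge 3\log s$. There is a constant $c_\beta>0$ such that every learning algorithm for $s$-sparse polynomials makes $\Omega(s^{1+c_\beta})$ queries. For $0.45\le\beta\le 2.6$, it makes $\tilde\Omega((s/\epsilon)^{\log\varphi})$ queries.
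\end{theorem}

\subsection{Property Testing}

A tester has a black box for an arbitrary Boolean function $f$. With probability at least $2/3$, it must accept if $f$ is $s$-sparse and reject if $f$ is $\epsilon$-far from all $s$-sparse polynomials.

Diakonikolas et al.~\cite{DLM07} showed that the class is testable with a number of queries independent of $n$, and Chakraborty et al.~\cite{CGM11} reduced this number to $\tilde O(s/\epsilon^2)$. Both testers take exponential time. Polynomial time was first achieved in~\cite{DLMSW11}. The query complexity in polynomial time was later reduced to $\tilde O(s^2/\epsilon)$ in~\cite{Bshouty19}, to $\tilde O(s/\epsilon)$ for $\beta>3.404$ in~\cite{Bshouty22}, and to $O(1/\epsilon)$ for $\beta>8.422$ by Bshouty and Haddad~\cite{BH26}. We prove

\begin{theorem}\label{thTest}
There is a polynomial-time tester for $s$-sparse polynomials that makes
$$O\left(s\sqrt{\frac{s}{\epsilon}}\right)+\tilde O\left(\frac{s}{\epsilon}\right)$$
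queries. This is $O(s^{3/2})$ for constant $\epsilon$, and $\tilde O(s/\epsilon)$ for every $\epsilon\le 1/s$.
\end{theorem}

The known lower bounds are $\Omega(s\log s)$~\cite{BBM12,Saglam18} and $\Omega(1/\epsilon)$~\cite{BG22}. They leave room for a tester with $\tilde O(s+1/\epsilon)$ queries, and for polynomials of constant degree such a tester exists~\cite{BH26}. We rule it out in general. Let $\varrho=1.3247\ldots$ be the real root of $x^3=x+1$, so $\log\varrho=0.40568\ldots$.

\begin{theorem}\label{thTestLB}
Let $\epsilon=1/s^\beta$ with $0.72\le\beta\le 2.3$, and let $n\ge s^2$. Every tester for $s$-sparse polynomials, even an adaptive one with two-sided error and unlimited time, makes
$$\Omega\left(\left(\frac{s}{\epsilon^2}\right)^{\log\varrho}\right)$$
queries.
\end{theorem}

For $0.74\le\beta\le 2.15$, this exceeds $s+1/\epsilon$ by a polynomial factor. In particular, the constant $8.422$ of~\cite{BH26} cannot be replaced by $2.15$.

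The following table gives the exponent of $s$ in the old and new bounds.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$\epsilon$ & Polynomial-time upper bound & Learning lower bound & Testing lower bound\\
\hline
constant & $2\to 1.5$ & $1$ & $1$\\
$1/\sqrt s$ & $2.5\to 1.75$ & $1\to 1.041$ & $1$\\
$1/s$ & $3\to 2$ & $1\to 1.388$ & $1\to 1.217$\\
$1/s^2$ & $3.755\to 3$ & $2\to 2.082$ & $2\to 2.028$\\
\hline
\end{tabular}
\end{center}
Our upper and lower bounds do not meet. In particular, we leave open whether $\tilde O(s)$ queries suffice in polynomial time for constant $\epsilon$.

\section{Techniques}

We outline the proofs before giving them in full.

\subsection{Upper Bounds}

For an assignment $y$, let $f_y$ be the sum of the monomials of $f$ that $y$ satisfies. It is obtained by substituting $0$ for the variables that are $0$ in $y$, so it can be queried. Like the algorithms in~\cite{Bshouty19,Bshouty22}, ours keeps a hypothesis $h$ and repeatedly looks at $(f+h)_y$. Those algorithms extract one monomial and make sure that it is correct. Ours tries to extract all the monomials of $(f+h)_y$ together, and it accepts some wrong ones. There are four steps.

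\medskip\noindent{\bf Weight in place of degree.} Define the weight of $g$ to be $W(g)=\sum_M2^{\deg M}$, where $M$ ranges over the monomials of $g$. A uniform $y$ satisfies $M$ with probability $2^{-\deg M}$. So the expected weight of $g_y$ is exactly the number of monomials of $g$, whatever their degrees. If $g$ is $O(s)$-sparse and we condition $y$ on an event of probability $\epsilon$, the expected weight is $O(s/\epsilon)$. We show that a nonzero $t$-sparse polynomial of weight $w$ is equal to $1$ with probability at least $1/(tw^{0.495})$ under a fixed product distribution. Biased product distributions were used for zero testing in~\cite{Bshouty22}. What matters here is that the cost of our test is {\it linear} in $t$.

\medskip\noindent{\bf Learning at the price of one zero test.} We show that such a polynomial can be learned exactly with about $tw^{0.495}$ queries in total. The algorithm runs a learner for much sparser polynomials on pieces of the target and uses the expensive zero test only to check the answers. We take this idea of recursion with optimistic budgets from the sparse Fourier transform of Bringmann et al.~\cite{BKM21}.

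\medskip\noindent{\bf Random budgets.} We do not know the sparsity $t$ of $(f+h)_y$. A guess that is too large wastes queries. A guess that is too small may produce wrong monomials, and we cannot afford to check them. We draw the guess from a heavy-tailed distribution, in the spirit of universal restart schedules~\cite{LSZ93}. The tail is chosen so that, for every $t$, the expected number of correct monomials exceeds the expected number of wrong ones. Thus the sparsity of $f+h$ decreases in expectation.

\medskip\noindent{\bf Making the hypothesis proper.} Because of the wrong monomials, $h$ may have more than $s$ monomials. We match the monomials of $h$ greedily to distinct points of a random sample that satisfy them. If $s+1$ monomials are matched, then some of them are wrong, and we use a random matched monomial as the next $y$. The matching guarantees that the weight of $(f+h)_y$ is usually small. From time to time, we discard the unmatched monomials. One potential argument covers all of these moves.

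\medskip
Theorems~\ref{thLearn} and~\ref{thTest} then follow from the reduction to few variables in~\cite{Bshouty19}.

\subsection{Lower Bounds}

A term with $a$ positive and $b$ negated variables has $2^b$ monomials, and it is hard to find an assignment that satisfies it. The lower bounds in~\cite{Bshouty22,RB91} hide one such term. We hide about $\kappa=s/2^b$ independent ones.

A learner has to find most of the terms. A tester has to count them up to an additive error of about $\sqrt\kappa$, which requires finding a constant fraction of them. The main work in Theorem~\ref{thTestLB} is to show that $\sqrt\kappa$ extra terms make the function far from {\it every} $s$-sparse polynomial. The danger is that a single error of the approximating polynomial might pay for many terms at once. We exclude this by a rank argument.

\section{Definitions and Preliminary Results}

Let $\P_{m,s}$ be the class of $s$-sparse polynomials in $x_1,\ldots,x_m$, and let $\P_{m,d,s}$ consist of those of degree at most $d$. We identify a monomial with the set of indices of its variables, an assignment with the set of its ones, and a polynomial with the set of its monomials. Thus $|f|$ is the sparsity of $f$, and $f+g$ is a symmetric difference. Define
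$$f_y=\{M\in f: M\subseteq y\}\qquad\mbox{and}\qquad W(f)=\sum_{M\in f}2^{|M|}.$$
Since $f_y(x)=f(x\cap y)$, a query to $f_y$ costs one query to $f$. Let $\CC(t,w)$ be the class of polynomials $f$ with $|f|\le t$ and $W(f)\le w$. The binary entropy function is denoted by $H_2$.

We fix the constants
$$u=0.495\qquad\mbox{and}\qquad\gamma=0.001.$$
Let $\D$ be the product distribution in which each coordinate is $1$ with probability $2^{-u}$. Since $2^{-u}<0.7096$ and $3^{-u}/2<0.2903$, we have
\begin{equation}\label{eqU}
1-2^{-u}\ge \frac{3^{-u}}{2}.
\end{equation}

The next lemma is proved by an induction on the variables, as are the classical zero tests~\cite{CDGK91,RB91}.

\begin{lemma}\label{lemHit}
For every polynomial $f\ne0$,
$$\Pr_{x\sim\D}[f(x)=1]\ge\frac{1}{|f|\,W(f)^u}.$$
\end{lemma}
\begin{proof}
We use induction on the number $m$ of variables. If $m=0$, then $f=1$ and both sides are $1$. Otherwise, let $f_0$ and $f_1$ be the results of substituting $0$ and $1$ for $x_m$. Then
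$$\Pr[f=1]=(1-2^{-u})\Pr[f_0=1]+2^{-u}\Pr[f_1=1].$$
Substitution increases neither the sparsity nor the weight. So if $f_0$ and $f_1$ are both nonzero, the bound follows from the induction hypothesis.

If $f_0=0$, then $f=x_mf_1$, so $|f|=|f_1|$ and $W(f)=2W(f_1)$. Hence
$$\Pr[f=1]\ge \frac{2^{-u}}{|f_1|\,W(f_1)^u}=\frac1{|f|\,W(f)^u}.$$
If $f_1=0$, then $f=(1+x_m)f_0$, so $|f|=2|f_0|$ and $W(f)=3W(f_0)$. By~(\ref{eqU}),
\[\Pr[f=1]\ge \frac{3^{-u}/2}{|f_0|\,W(f_0)^u}=\frac1{|f|\,W(f)^u}.\qedhere\]
\end{proof}

\begin{lemma}\label{lemCheck}
There is a procedure {\bf Check}$(g,e,t,w,\delta)$ that receives a black box $g$ and an explicit polynomial $e$, and makes at most $\lceil 4tw^u\ln(1/\delta)\rceil$ queries. Suppose $g\in\CC(t,w)$. If $e=g$, it accepts. If $e\ne g$, it accepts with probability at most $\delta$.
\end{lemma}
\begin{proof}
Reject if $e\notin\CC(t,w)$. Otherwise, draw the stated number of points from $\D$ and accept if $g$ and $e$ agree on all of them. Since $g+e\in\CC(2t,2w)$, the claim follows from Lemma~\ref{lemHit}.
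\end{proof}

\section{The Learning Algorithm and the Tester}

\subsection{The Algorithm for $\CC(t,w)$}

We first show that exact learning costs little more than one call to {\bf Check}.

\begin{lemma}\label{lemExact}
There is an algorithm {\bf Exact}$(g,t,w,\delta)$ that, for $t,w\ge 1$ and any black box $g$ on $m$ variables, makes at most
$$t^{1+\gamma}w^u\cdot\plog(mtw/\delta)$$
queries and runs in time polynomial in $m,t,w$ and $\log(1/\delta)$. If $g\in\CC(t,w)$, it outputs $g$ with probability at least $1-\delta$.
\end{lemma}

\begin{figure}[t]
\mybox{{\bf Peel}$(g,k)$ \quad (at level $r$)\\
{\bf Input}: A black box for $g(x_1,\ldots,x_k)$. We write $g^{(j)}=g(x_1,\ldots,x_j,0,\ldots,0)$.\\
{\bf Try}$(j)$ runs $A_{r-1}$ on $g^{(j)}+h$ and calls its output $e_j$. It {\it succeeds} if {\bf Check}$(g^{(j)}+h,e_j,t_r,w,\delta')$ accepts.
\begin{enumerate}
\item $h\gets g(0,\ldots,0)$; $i\gets0$.
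\item While $i<k$ do
\item \hspace{.2in} If {\bf Try}$(k)$ succeeds, return $h+e_k$.
\item\label{stSearch} \hspace{.2in} Set $e_i=0$ and regard {\bf Try}$(i)$ as a success. By binary search, find $i\le j<k$\\
\hspace*{.2in} such that {\bf Try}$(j)$ succeeded and {\bf Try}$(j+1)$ failed.
\item\label{stG} \hspace{.2in} $h\gets h+e_j$. Let $g'$ be the black box $g(x_1,\ldots,x_j,1,0,\ldots,0)+h$.
\item\label{stRec} \hspace{.2in} $h\gets h+x_{j+1}\cdot${\bf Peel}$(g',j)$; $i\gets j+1$.
\item Return $h$.
\end{enumerate}}
\caption{Learning $\CC(t_r,w)$ with a learner $A_{r-1}$ for $\CC(t_{r-1},w)$.}
\label{figPeel}
\end{figure}

\begin{proof}
Let $L=1/\gamma$, $K=\lceil(t+1)^{1/L}\rceil$ and $t_r=K^r-1$. Then $t_0=0$ and $t_L\ge t$. We define algorithms $A_0,\ldots,A_L$, where $A_r$ learns $\CC(t_r,w)$, and we take {\bf Exact} to be $A_L$. Put
$$S=K(\lfloor\log w\rfloor+1),\qquad R=(2S+1)(\lceil\log m\rceil+1),\qquad \delta'=\frac{\delta}{LR^L}.$$
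Algorithm $A_0$ outputs $0$. For $r\ge1$, algorithm $A_r$ runs the procedure {\bf Peel} of Figure~\ref{figPeel} at level $r$. The recursive calls in step~\ref{stRec} stay at level $r$. If they and the first call together attempt more than $R$ calls to {\bf Try}, then $A_r$ stops and outputs $0$.

Say that a call to {\bf Check} {\it errs} if its black box belongs to the class given by its parameters and it accepts a wrong polynomial. A run of $A_L$ makes at most $LR^L$ calls to {\bf Check}. So with probability at least $1-\delta$, none of them errs. Assume this. We prove by induction on $r$ that every call of $A_r$ on a polynomial in $\CC(t_r,w)$ returns that polynomial. This is clear for $r=0$.

Consider a call to {\bf Peel} at level $r$ with $g\in\CC(t_r,w)$. We claim that $h=g^{(i)}$ at the start of each iteration. This holds at first. When it holds, $g^{(j)}+h$ is a subset of $g$ for every $j\ge i$, so it belongs to $\CC(t_r,w)$. Hence a successful {\bf Try}$(j)$ has $h+e_j=g^{(j)}$. In step~\ref{stG} we therefore have
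$$g^{(j+1)}=g^{(j)}+x_{j+1}g'.$$
In particular, $g'\in\CC(t_r,w)$. By induction on $k$, the recursive call returns $g'$, and the claim is preserved. Thus $A_r$ is correct unless it exceeds the limit $R$.

We show that it does not. Call an iteration that reaches step~\ref{stSearch} a {\it split}. In a split, {\bf Try}$(j+1)$ failed. By the induction hypothesis for $A_{r-1}$, this means that
$$|g^{(j+1)}+g^{(i)}|\ge t_{r-1}+1=K^{r-1}.$$
For the different splits of one call, the sets $g^{(j+1)}+g^{(i)}$ are disjoint subsets of $g$, and each contains the corresponding $x_{j+1}g'$. So the call has at most $|g|/K^{r-1}$ splits, and the sparsities of its polynomials $g'$ sum to at most $|g|$. It follows that at each depth of the recursion, the sparsities sum to at most $t_r$ and there are fewer than $K$ splits.

Also $W(g')\le W(g)/2$, so at depth greater than $\log w$ the polynomial is $0$ and there are no splits. Altogether there are at most $S$ splits and $S+1$ calls to {\bf Peel}, and hence at most $2S+1$ iterations. Each iteration calls {\bf Try} at most $\lceil\log m\rceil+1$ times, so the limit is not exceeded.

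A query to any black box defined in the algorithm costs one query to the input. Therefore, on every input, the query complexity $Q_r$ of $A_r$ satisfies $Q_0=0$ and
$$Q_r\le R\left(Q_{r-1}+O(K^rw^u\log(1/\delta'))\right).$$
Since $R/K$ is polylogarithmic and $L$ is a constant, $Q_L\le K^{L+1}w^u\cdot\plog(mtw/\delta)$. Finally, $K^{L+1}=O(t^{1+\gamma})$. Every accepted $e_j$ has at most $t_L$ monomials, so the running time is polynomial.
\end{proof}

\subsection{Learning with a Random Budget}

Let $J=\lceil\log(2s+1)\rceil$. Let $T$ be a random variable with values in $\{1,2,4,\ldots,2^J\}$ such that
$$\Pr[T\ge 2^j]=2^{-(1-\gamma)j}\qquad\mbox{for }0\le j\le J.$$
Summing geometric series gives
\begin{equation}\label{eqT}
\tau:=\E[T]=O(s^\gamma)\qquad\mbox{and}\qquad\E[T^{1+\gamma}]=O(s^{2\gamma}).
\end{equation}
Fix an integer constant $c$ with $c^\gamma\ge 4/(1-2^{-\gamma})$. Given parameters $d,w,\delta$ and a black box $g$, the procedure {\bf Harvest}$(g)$ does the following.
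\begin{enumerate}
\item Draw $T$ and run {\bf Exact}$(g,\,cT+\lfloor w2^{-d}\rfloor,\,w,\,\delta)$.
\item Let $e$ be the set of monomials of degree at most $d$ in the output.
\item If $|e|\le T$, return $e$. Otherwise, return $0$.
\end{enumerate}
If {\bf Harvest}$(g)$ returns $e$, its {\it gain} is $|e\cap g|-|e\setminus g|$.

In the analysis, we use an {\it ideal} version of {\bf Exact}$(g,t,w,\delta)$. It returns $g$ whenever $g\in\CC(t,w)$, and it behaves like {\bf Exact} on all other inputs. In each call, the two versions differ with probability at most $\delta$.

\begin{lemma}\label{lemHarvest}
With the ideal {\bf Exact}, the expected gain of {\bf Harvest}$(g)$ is
\begin{enumerate}
\item at least $-\tau$, for every $g$;
\item at least $0$, if $g\in\CC(2s+1,w)$;
\item at least $1/4$, if $g\in\CC(2s+1,w)$ and $g$ has a monomial of degree at most $d$.
\end{enumerate}
\end{lemma}
\begin{proof}
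At most $T$ monomials are returned, which gives item 1.

Let $g\in\CC(2s+1,w)$ have $\nu$ monomials of degree at most $d$. It has at most $\lfloor w2^{-d}\rfloor$ other monomials. So {\bf Exact} returns $g$ whenever $cT\ge\nu$. The gain is therefore $\nu$ if $T\ge\nu$, it is $0$ if $\nu/c\le T<\nu$, and it is at least $-T$ if $T<\nu/c$.

If $\nu=0$, the gain is $0$. If $\nu\ge1$, then $\Pr[T\ge\nu]\ge(2\nu)^{\gamma-1}$, because $\nu\le2^J$. The expected gain is then at least
\[\nu(2\nu)^{\gamma-1}-\sum_{j\ge 0:\ 2^j<\nu/c}2^{\gamma j}\ \ge\ \frac{\nu^\gamma}{2}-\frac{(\nu/c)^\gamma}{1-2^{-\gamma}}\ \ge\ \frac{\nu^\gamma}{4}\ \ge\ \frac14.\qedhere\]
\end{proof}

\subsection{The Algorithm for $\P_{m,s}$}

In this subsection, we prove

\begin{lemma}\label{lemMain}
There is a polynomial-time proper learning algorithm for $\P_{m,s}$ that succeeds with probability at least $0.9$ and makes at most
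$$\left(\frac{s}{\epsilon}+s\left(\frac{s}{\epsilon}\right)^{0.498}\right)\cdot\plog\left(\frac{ms}{\epsilon}\right)$$
queries. On every black box, it obeys these time and query bounds and outputs an $s$-sparse polynomial.
\end{lemma}

Let $d$ be the least positive integer with $2^{d-6}\ge 100s(d+1)\ln(m+1)/\epsilon$. Put
$$\Lambda=(d+1)\ln(m+1),\qquad P=2^{d-6},\qquad B=3\Lambda2^d,\qquad w=32(\tau+1)B,$$
$$\alpha=\frac1{64(s+1)},\qquad N=\left\lceil\frac{\ln(100s)}{\alpha}\right\rceil+1,\qquad\delta=\frac1{100N}.$$
Then $\Lambda\ge10$ and $\epsilon P\ge100s\Lambda$. Both $P$ and $B$ are at most $(s/\epsilon)\cdot\plog(ms/\epsilon)$. There are at most $e^\Lambda-1$ monomials of degree at most $d$, so $|\P_{m,d,s}|\le e^{s\Lambda}$.

The algorithm is in Figure~\ref{figLearn}. Points of $X$ are counted with multiplicity. The polynomial $h$ always has degree at most $d$.

\begin{figure}[t]
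\mybox{{\bf Learn}$(f,s,\epsilon)$\\
{\bf Input}: A black box for $f\in\P_{m,s}$.\\
{\bf Output}: An $s$-sparse polynomial that is $\epsilon$-close to $f$.
\begin{enumerate}
\item Draw a sample $X$ of $P$ independent uniform points and query $f$ on them. Set $h\gets0$.
\item Repeat $N$ times
\begin{enumerate}
\item Start with all the points of $X$ unmatched. Scan the monomials of $h$ in order of nondecreasing degree. Match each one to an unmatched point of $X$ that contains it, if there is one. Stop as soon as $s+1$ monomials are matched. Let $h^*$ be the set of matched monomials.
\item If $|h^*|=s+1$, let $Y$ be the set of monomials of $h^*$, viewed as assignments.\\
Otherwise, if $f(x)\ne h^*(x)$ for at least $s+1$ unmatched points $x\in X$, let $Y$ consist of $s+1$ such points.\\
Otherwise, output $h^*$ and halt.
\item With probability $\alpha$, set $h\gets h^*$.\\
With probability $1-\alpha$, draw $y\in Y$ uniformly and set $h\gets h+${\bf Harvest}$((f+h)_y)$.
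\end{enumerate}
\item Output $0$.
\end{enumerate}}
\caption{The proper learning algorithm for $\P_{m,s}$.}
\label{figLearn}
\end{figure}

We first list the properties that we need from the sample. They hold for all hypotheses simultaneously, so it does not matter that $h$ depends on $X$.

\begin{lemma}\label{lemSample}
Let $f\in\P_{m,s}$. With probability at least $0.97$, the following hold.
\begin{enumerate}
\item[{\rm(X1)}] Every $h\in\P_{m,d,s}$ that differs from $f$ on at most $2s$ points of $X$ is $\epsilon$-close to $f$.
\item[{\rm(X2)}] At most $s/2$ points of $X$ contain a monomial of $f$ of degree greater than $d$.
\item[{\rm(X3)}] For every $h$ of degree at most $d$, we have $\sum_{x\in X}W((f+h)_x)\le B\,|f+h|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h$ have error greater than $\epsilon$. Since $2s\le\epsilon P/2$, Chernoff's bound shows that $h$ differs from $f$ on at most $2s$ points with probability at most $e^{-\epsilon P/8}\le e^{-12s\Lambda}$. So (X1) fails with probability at most $e^{-11s\Lambda}$.

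The expected number of points in (X2) is at most $Ps2^{-d-1}=s/128$. By Markov's inequality, (X2) fails with probability at most $1/64$.

Let $n_M$ be the number of points of $X$ that contain $M$. The sum in (X3) equals $\sum_{M\in f+h}2^{|M|}n_M$. For $|M|\le d$, the number $\theta=B2^{-|M|}$ is at least $3\Lambda$ and at least $6\,\E[n_M]$. By Chernoff's bound, $\Pr[n_M\ge\theta]\le2^{-\theta}\le e^{-2\Lambda}$. So, except with probability $e^{-\Lambda}$, every monomial of degree at most $d$ satisfies $2^{|M|}n_M\le B$.

The monomials of $f+h$ of degree greater than $d$ form a subset $f'$ of $f$ that does not depend on $h$. The expectation of $\sum_{M\in f'}2^{|M|}n_M$ is $P|f'|$. So this sum exceeds $B|f'|$ with probability at most $P/B\le 1/1920$. The four failure probabilities sum to less than $0.03$.
\end{proof}

From now on, fix a sample with these properties. The next lemma shows that both choices of $Y$ point to errors of the hypothesis and have small weight.

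\begin{lemma}\label{lemY}
Consider an iteration that does not halt. Let $g=f+h^*$ and $k=|g|$. Then $k\le2s+1$, and
\begin{enumerate}
\item $(f+h)_y=g_y$ for every $y\in Y$;
\item $\sum_{y\in Y}W(g_y)\le Bk$;
\item for at least $k/4$ elements $y\in Y$, the polynomial $g_y$ has a monomial of degree at most $d$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $k\le|f|+|h^*|\le 2s+1$.

Suppose first that $|h^*|=s+1$. Let $y\in h^*$ be matched to $x\in X$, and let $M\in h$ be a proper subset of $y$. Then $M$ was scanned before $y$, when $x\supseteq M$ was still unmatched. So $M$ was matched. This gives item 1. Since $y\subseteq x$, we have $W(g_y)\le W(g_x)$. Distinct monomials are matched to distinct points, so item 2 follows from (X3). Since $|h^*|>|f|$, we have $|h^*\setminus f|>|f\setminus h^*|$, and so $|h^*\setminus f|>k/2$. Each $y\in h^*\setminus f$ is itself a monomial of $g_y$ of degree at most $d$. This gives item 3.

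Now suppose that $|h^*|\le s$. Then all the monomials of $h$ were scanned, so every monomial of $h$ that is contained in an unmatched point is matched. This gives item 1. Item 2 follows from (X3), since $Y\subseteq X$. Every $y\in Y$ has $g(y)=1$, so $g_y\ne0$. By (X2), for at least $s/2$ of these points, $g_y$ has degree at most $d$. In this case $k\le2s$, and item 3 follows.
\end{proof}

\begin{lemma}\label{lemDrift}
Consider an iteration that starts with $h$, does not halt, and ends with $h'$. With the ideal {\bf Exact},
$$\E\,|f+h'|\le(1-\alpha)\,|f+h|.$$
\end{lemma}
\begin{proof}
We use the notation of Lemma~\ref{lemY}. By its item 1, {\bf Harvest} is applied to $g_y$. By item 2, at most $Bk/w$ elements of $Y$ have $W(g_y)>w$. All the others have $g_y\in\CC(2s+1,w)$. By item 3 and Lemma~\ref{lemHarvest}, the expected gain for a uniform $y\in Y$ is at least
$$\frac1{s+1}\left(\frac14\left(\frac k4-\frac{Bk}{w}\right)-\tau\frac{Bk}{w}\right)\ge\frac{k}{s+1}\left(\frac1{16}-\frac1{32}\right)=2\alpha k.$$
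Since $g_y\subseteq f+h$, adding the output of {\bf Harvest} to $h$ decreases $|f+h|$ by at least the gain. The other move, $h\gets h^*$, gives $|f+h'|=k$. As $\alpha\le 1/2$,
\[\E\,|f+h'|\le\alpha k+(1-\alpha)\big(|f+h|-2\alpha k\big)\le(1-\alpha)|f+h|.\qedhere\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemMain}]
With probability at least $1-N\delta=0.99$, the real and the ideal runs coincide. Consider the ideal run. Let $Z_i$ be $0$ if the algorithm halts within $i$ iterations, and let it be the value of $|f+h|$ after $i$ iterations otherwise. By Lemma~\ref{lemDrift},
$$\E[Z_{N-1}]\le s(1-\alpha)^{N-1}\le0.01.$$
So with probability at least $0.99$, after $N-1$ iterations the algorithm has halted or has $h=f$. If $h=f$, it halts in the next iteration, because then $|h^*|\le s$ and $h^*(x)=h(x)$ at every unmatched point.

When the algorithm halts inside the loop, $h^*$ is $s$-sparse. It differs from $f$ on at most $s$ matched points and at most $s$ unmatched points. By (X1), it is $\epsilon$-close to $f$.

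We now count the queries, omitting factors of $\plog(ms/\epsilon)$. The sample costs $s/\epsilon$. By~(\ref{eqT}), $w2^{-d}$ is at most $s^\gamma$ and $w$ is at most $s^{1+\gamma}/\epsilon$. By Lemma~\ref{lemExact} and~(\ref{eqT}), on any black box, the expected cost of one call to {\bf Harvest} is at most
$$\E\left[(cT+w2^{-d})^{1+\gamma}\right]w^u\ \le\ s^{2\gamma}\left(\frac{s^{1+\gamma}}{\epsilon}\right)^u\ \le\ \left(\frac s\epsilon\right)^{u+3\gamma}=\left(\frac s\epsilon\right)^{0.498}.$$
There are at most $N=O(s\log(2s))$ calls. If the number of queries exceeds $100$ times the resulting bound on its expectation, we stop and output $0$. This happens with probability at most $0.01$, so the total failure probability is at most $0.06$. Since $|h|\le N2^J$ at all times, the running time is polynomial.
\end{proof}

\subsection{The Reductions}

It remains to reduce the number of variables. The reductions in this subsection follow Bshouty~\cite{Bshouty19}. We include the proofs to keep the paper self-contained.

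For an integer $D$, let $m=sD$ and $\nu=\lceil(4/\epsilon)\ln(100(m+1))\rceil$. Choose $D=O(\log(s/\epsilon))$ such that
\begin{equation}\label{eqD}
(m+1)\nu\cdot s(D+1)2^{-D}\le0.01.
\end{equation}
A monomial is {\it short} if its degree is at most $D$, and {\it long} otherwise.

Given a partition of $[n]$ into blocks, the procedure {\bf FindBlocks} maintains a union $I$ of blocks, initially empty. It repeatedly draws a uniform point $x$ and compares $f(x)$ with $f(x\cap I)$. If they differ, a binary search over the blocks outside $I$ finds a block $U$ and a point $z_U\subseteq x$ with $f(z_U)\ne f(z_U\setminus U)$. The block $U$ is then added to $I$. The procedure {\it fails} if it finds more than $m$ blocks. It returns $I$ after $\nu$ consecutive draws without a difference.

The procedure draws at most $(m+1)\nu=\tilde O(s/\epsilon)$ points and performs at most $m+1$ binary searches. The probability that it returns $I$ with $\Pr[f\ne f_I]>\epsilon/4$ is at most $(m+1)(1-\epsilon/4)^\nu\le0.01$.

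\begin{proof}[Proof of Theorem~\ref{thLearn}]
Run {\bf FindBlocks} with blocks of size one. By~(\ref{eqD}), with probability at least $0.99$, no drawn point contains a long monomial of $f$. Then every variable found lies in a short monomial, so the procedure does not fail. Now apply Lemma~\ref{lemMain}, with error $\epsilon/2$, to $f_I$. This is an $s$-sparse polynomial in at most $m=O(s\log(s/\epsilon))$ variables.

The binary searches cost $O(m\log n)$ queries. The polylogarithmic factor on the second summand in Lemma~\ref{lemMain} is $O((s/\epsilon)^{0.002})$. This gives the stated bound.
\end{proof}

For the tester, we use the following result of Parnas, Ron and Samorodnitsky~\cite{PRS02}: with $O(\log(1/\delta))$ queries and error probability $\delta$, one can distinguish a literal from a function that is $1/10$-far from every literal.

\begin{proof}[Proof of Theorem~\ref{thTest}]
The tester does the following.
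\begin{enumerate}
\item Put each variable independently into one of $100s^2(D+1)^2$ blocks, chosen uniformly. Run {\bf FindBlocks}, and reject if it fails.
\item For each block $U$ found, let $g_U(x)=f((z_U\setminus U)\cup(x\cap U))$. Test whether $g_U$ is a literal, with $\delta=1/(100m)$. Reject if one of these tests rejects.
\item Let $F(v)=f(\bigcup_{U:v_U=1}U)$, where $v$ has one coordinate for each block found. Run the algorithm of Lemma~\ref{lemMain} on $F$ with error $\epsilon/4$. Let $G$ be its $s$-sparse output.
\item Draw $O(1/\epsilon)$ uniform points $x$. For each of them and each $U$, let $v_U(x)$ be the majority of $g_U(x\oplus y)+g_U(y)$ over $O(\log(m/\epsilon))$ uniform points $y$. Accept if and only if $f(x)\ne G(v(x))$ for at most a $3\epsilon/4$ fraction of the points $x$.
\end{enumerate}
Steps 1, 2 and 4 make $\tilde O(s/\epsilon)$ queries, so the query bound follows from Lemma~\ref{lemMain}.

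Except with probability $0.01$, step 3 is reached only if each $g_U$ is $1/10$-close to a literal of some variable $x_{i(U)}$, where $i(U)\in U$. Then each value $g_U(x\oplus y)+g_U(y)$ equals $x_{i(U)}$ with probability at least $0.8$, as in~\cite{BLR93}. So with probability at least $0.99$, step 4 compares $f$ with the $s$-sparse polynomial $\hat G(x)=G((x_{i(U)})_U)$. If $f$ is $\epsilon$-far from $\P_{n,s}$, then by Chernoff's bound the tester rejects with probability at least $2/3$.

Now let $f\in\P_{n,s}$, and let $V$ be the set of variables of its short monomials. In each long monomial, select $D+1$ variables, including one outside $V$ if it has one. The variables that are in $V$ or selected number at most $s(D+1)$. With probability at least $0.99$, they fall into distinct blocks. By~(\ref{eqD}), with probability at least $0.99$, no point drawn by {\bf FindBlocks} contains $D$ of the selected variables of one long monomial. Assume both events.

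For every drawn point $x$ and every block $U$, the set $x\cup U$ then contains no long monomial. Hence each block $U$ found contains exactly one variable $x_{i(U)}$ of $V$, and $g_U$ is a literal of this variable. In particular, {\bf FindBlocks} does not fail. No selected variable outside $V$ lies in $I$, so every monomial of $f_I$ is contained in $V$. Therefore $f_I(x)=F((x_{i(U)})_U)$, and $F$ is $s$-sparse. If {\bf FindBlocks} and the learning algorithm both succeed, then $\Pr[f\ne\hat G]\le\epsilon/2$. Adding up the failure probabilities, the tester accepts with probability at least $2/3$.
\end{proof}

\section{Lower Bounds}

Throughout this section, $s$ is sufficiently large. We use the following estimate. For a constant $0<p<1$ and a large real number $z$, let
\begin{equation}\label{eqAB}
a=\lfloor pz\rfloor,\qquad b=\lfloor(1-p)z\rfloor,\qquad\ell=a+b.
\end{equation}
Then
\begin{equation}\label{eqEnt}
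\ell H_2(b/\ell)=zH_2(p)-O(1).
\end{equation}
This is because the partial derivatives of $(a+b)H_2(b/(a+b))$ are $\log(\ell/a)$ and $\log(\ell/b)$, which are bounded here.

\subsection{Learning}

The indicator function of a point $y\in\{0,1\}^\ell$ is $\prod_{i\in y}x_i\prod_{i\notin y}(1+x_i)$. Its monomials are the supersets of $y$ in $[\ell]$. Let $S$ be the set of points of $\{0,1\}^\ell$ with exactly $b$ zeros.

\begin{lemma}\label{lemPoints}
Let $n\ge\ell$, and let $k$ be sufficiently large with $10\epsilon2^\ell\le k\le|S|/2$. Suppose that the indicator function of every subset of $S$ of size at most $2k$ is $s$-sparse. Then every learning algorithm for $\P_{n,s}$ makes more than $|S|/2$ queries.
\end{lemma}
\begin{proof}
Choose each point of $S$ independently with probability $k/|S|$, and let $f(x_1,\ldots,x_\ell)$ be the indicator function of the chosen set. With probability at least $0.9$, it is $s$-sparse.

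Consider an algorithm that makes at most $|S|/2$ queries and outputs $h$. For $y\in S$, let $\bar h(y)$ be the majority value of $h$ on the extensions of $y$ to $n$ variables. At least $|S|/2$ points of $S$ are not queried. Given the algorithm's view, each of them has $f(y)\ne\bar h(y)$ independently with probability at least $k/|S|$. So with probability at least $0.9$, at least $k/4$ points have $f(y)\ne\bar h(y)$. The error of $h$ is then at least $k2^{-\ell}/8>\epsilon$. A learning algorithm would succeed with probability at least $0.9\cdot2/3$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thLearnLB}]
For the first claim, let $\eta>0$ be a small constant and put
$$\ell=\left\lfloor\frac{\log s-1}{H_2(1/2-2\eta)}\right\rfloor,\qquad b=\lfloor(1/2-\eta)\ell\rfloor,\qquad k=s2^{-H_2(\eta)\ell-2}.$$
Take a set of at most $2k$ points of $S$. At most $2k\cdot2^{H_2(\eta)\ell}=s/2$ monomials are obtained by adding at most $\eta\ell$ variables to one of these points. Every other monomial of the indicator function omits at most $(1/2-2\eta)\ell$ of the $\ell$ variables, and there are at most $2^{H_2(1/2-2\eta)\ell}\le s/2$ such monomials. So the indicator function is $s$-sparse. Next,
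$$k2^{-\ell}\ge\tfrac14\, s^{1-(1+H_2(\eta))/H_2(1/2-2\eta)}.$$
The exponent tends to $0$ with $\eta$. So if $\eta$ is small enough in terms of $\beta$, then $k\ge10\epsilon2^\ell$ and $k\to\infty$. Finally, $|S|=s^{H_2(1/2-\eta)/H_2(1/2-2\eta)-o(1)}$, and the ratio in the exponent is greater than $1$. In particular $k\le|S|/2$, and Lemma~\ref{lemPoints} gives the claim.

For the second claim, use~(\ref{eqAB}) with $p=1/\varphi$ and $(2-p)z=\log(s/\epsilon)-5$. Let $k=s2^{-b-1}$. The indicator function of at most $2k$ points of $S$ is $s$-sparse, and $k2^{-\ell}=s2^{-a-2b-1}\ge16\epsilon$. Since $1-p=\varphi^{-2}$, we have $H_2(p)=(2-p)\log\varphi$. By~(\ref{eqEnt}),
$$|S|\ge\frac{2^{\ell H_2(b/\ell)}}{\ell+1}=\tilde\Omega\left(\left(\frac s\epsilon\right)^{\log\varphi}\right).$$
For $\beta\ge0.45$, this is at least $s\ge2k$. For $\beta\le2.6$, we have $b\le0.2764(1+\beta)\log s\le0.996\log s$, so $k\to\infty$. Lemma~\ref{lemPoints} applies again.
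\end{proof}

\subsection{Testing}

Let $\ell=a+b$. For a tuple $v\in[n]^\ell$, define the term
$$T_v=x_{v_1}\cdots x_{v_a}(1+x_{v_{a+1}})\cdots(1+x_{v_\ell}).$$
It has at most $2^b$ monomials, and exactly $2^b$ if the entries of $v$ are distinct. We first show that saving the monomials of $\Delta$ terms costs, up to a constant factor, as much error as deleting $\Delta$ terms.

\begin{lemma}\label{lemFar}
Let $a\ge2$, $k\le2^a$ and $1\le\Delta\le2^{\ell/2}$ be integers. Let $f=T_1+\cdots+T_k$ be a sum of terms of the above form on pairwise disjoint sets $V_1,\ldots,V_k$ of $\ell$ variables each. If $|g|\le(k-\Delta)2^b$, then
$$\Pr[f\ne g]\ge\frac{\Delta2^{-\ell}}{44}.$$
\end{lemma}
\begin{proof}
Let $e=f+g$. An {\it $i$-line} is a subcube obtained by fixing all the variables outside $V_i$. Call $i$ {\it bad} if, on at least half of the $i$-lines, $e$ is not identically zero.

We first show that at least $\Delta$ indices are bad. Let $i$ be an index that is not bad, and let $Z$ be a monomial of $T_i$. On at least half of the $i$-lines, $g$ equals $T_i$ plus a constant. On each of these lines, some $M\in g$ with $M\cap V_i=Z$ survives the restriction. A monomial $M$ survives on a $2^{-|M\setminus V_i|}$ fraction of the lines. Therefore,
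$$\sum_{M\in g:\ M\cap V_i=Z}\min\left(1,\,2^{1-|M\setminus V_i|}\right)\ge1.$$
Sum this inequality over all such pairs $(i,Z)$. A monomial $M$ that occurs for one index $i$ contributes at most $1$. If it occurs for $r\ge2$ indices, then $|M\setminus V_i|\ge a(r-1)$ for each of them, so it contributes at most $2r2^{-a(r-1)}\le1$. Hence $|g|$ is at least $2^b$ times the number of indices that are not bad. So at least $\Delta$ indices are bad, say $1,\ldots,\Delta$.

Suppose that $\Pr[e=1]<\Delta2^{-\ell}/44$, and let $\theta=\Delta/11$. Call a line {\it light} if it contains at least one and at most $\theta$ points of $e^{-1}(1)$. By Markov's inequality, at most a quarter of the $i$-lines contain more than $\theta$ such points. So for $i\le\Delta$, at least a quarter of the $i$-lines are light. Choose one point of $e^{-1}(1)$ on each light $i$-line, and let $E_i$ be the set of chosen points. Then $\Pr[E_i]\ge2^{-\ell}/4$.

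We now show that these sets are almost disjoint. Take $i<j\le\Delta$ and fix the variables outside $V_i\cup V_j$. Then $e$ becomes a $2^\ell\times2^\ell$ matrix over $\GF(2)$ whose rows are $i$-lines and whose columns are $j$-lines. No monomial of $f$ meets both $V_i$ and $V_j$. So the rank $R$ of this matrix is at most $2$ plus the number of surviving monomials of $g$ that meet both sets.

The light rows are spanned by at most $R$ of them, so all their ones lie in at most $\theta R$ columns. Each column contains at most one point of $E_j$. Thus the matrix contains at most $\theta R$ points of $E_i\cap E_j$. Averaging over the fixed variables gives
$$\Pr[E_i\cap E_j]\le\theta4^{-\ell}\Bigg(2+\sum_{M\in g\ {\rm meeting}\ V_i\ {\rm and}\ V_j}2^{-|M\setminus(V_i\cup V_j)|}\Bigg).$$
Sum this over all pairs. A monomial that meets $r$ of the sets $V_1,\ldots,V_\Delta$ contributes at most $\binom r22^{2-r}\le3/2$ to the inner sums. Since $\Delta^2\le2^\ell$ and $|g|\le k2^b\le2^\ell$,
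$$\sum_{i<j\le\Delta}\Pr[E_i\cap E_j]\le\theta4^{-\ell}\left(\Delta^2+\frac32|g|\right)\le\frac{10}{44}\Delta2^{-\ell}.$$
By inclusion--exclusion, $\Pr[e=1]\ge(11/44-10/44)\Delta2^{-\ell}$, a contradiction.
\end{proof}

Let $\FF_\lambda$ be the following distribution on functions. Choose each tuple $v\in[n]^\ell$ independently with probability $\lambda/n^\ell$, and let $f$ be the sum of $T_v$ over the chosen tuples. Let $\pi=2^{-\ell H_2(b/\ell)}$.

\begin{lemma}\label{lemInd}
Let $\lambda_\pm=\kappa\pm20\sqrt\kappa$, where $\lambda_->0$ and $\lambda_+\le n^\ell/2$. For every algorithm that makes $q$ queries, the acceptance probabilities under $\FF_{\lambda_-}$ and $\FF_{\lambda_+}$ differ by at most $40\sqrt{q\pi}$.
\end{lemma}
\begin{proof}
The function $f$ is determined by $n^\ell$ independent and identically distributed bits, one for each tuple. A point with $pn$ ones satisfies $T_v$ for exactly $p^a(1-p)^bn^\ell\le\pi n^\ell$ tuples $v$. The value of $f$ at this point is the sum of their bits. So the algorithm can be simulated by reading at most $q\pi n^\ell$ bits.

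Each newly read bit is independent of the earlier ones and has the same distribution, wherever it is located. Hence the output is a randomized function of $\lfloor q\pi n^\ell\rfloor$ independent bits, each with mean $\mu_-=\lambda_-/n^\ell$ in one case and $\mu_+=\lambda_+/n^\ell$ in the other. The Kullback--Leibler divergence for one bit, in natural units, is at most
$$\frac{(\mu_+-\mu_-)^2}{\mu_+(1-\mu_+)}\le\frac{3200}{n^\ell}.$$
By Pinsker's inequality, the statistical distance is at most $\sqrt{1600q\pi}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thTestLB}]
Use~(\ref{eqAB}) with $p=\varrho^{-2}$ and $(3-p)z=\log(s/\epsilon^2)-11$. Since $1-p=\varrho^{-3}$, we have $H_2(p)=(3-p)\log\varrho$. By~(\ref{eqEnt}),
$$\frac1\pi=\Omega\left(\left(\frac s{\epsilon^2}\right)^{\log\varrho}\right).$$
Let $\kappa=s2^{-b}$ and $\Delta=\lceil\sqrt\kappa\rceil$. Since $\beta\le2.3$, we have $b\le0.1771(1+2\beta)\log s\le0.992\log s$, so $\kappa\to\infty$. Since $\beta\ge0.72$, we have $\ell\ge0.4114(1+2\beta)\log s-O(1)\ge\log s+1$. Hence $2\kappa\le2^a$ and $\Delta^2\le2^\ell$.

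Under $\FF_{\lambda_\pm}$, the number $k$ of chosen tuples has mean $\lambda_\pm$ and variance at most $2\kappa$. By Chebyshev's inequality, $|k-\lambda_\pm|\le15\sqrt\kappa$ with probability at least $0.99$.

Under $\FF_{\lambda_-}$, this event gives $k\le\kappa$, so $f$ is $s$-sparse.

Under $\FF_{\lambda_+}$, it gives $\kappa+\Delta\le k\le2\kappa$. The probability that some variable occurs twice among the chosen tuples is at most $(\lambda_++\lambda_+^2)\ell^2/n=O(\ell^24^{-b})=o(1)$. When no variable occurs twice, Lemma~\ref{lemFar} applies to every $g$ with $|g|\le s=\kappa2^b$. Since $2a+3b\le(3-p)z$, the distance from $f$ to every $s$-sparse polynomial is at least
$$\frac{\sqrt\kappa\,2^{-\ell}}{44}=\frac{\sqrt{s2^{-2a-3b}}}{44}\ge\frac{\sqrt{2^{11}}}{44}\,\epsilon>\epsilon.$$

A tester therefore accepts with probability at least $2/3-0.01$ under $\FF_{\lambda_-}$, and with probability at most $1/3+0.02$ under $\FF_{\lambda_+}$. By Lemma~\ref{lemInd}, it makes $\Omega(1/\pi)$ queries.
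\end{proof}

\end{document}
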